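# Dimension reduction for many independent functional predictors: Near-minimax rates without the linearity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sufficient dimension reduction when each of $p$ predictors acts on a bounded response through one index, and the link is an unknown function of all $p$ indices. The loss is the expected Wasserstein distance between the conditional laws of the response before and after reduction. For independent predictors and links without qualitative interactions, we determine the minimax risk up to logarithmic factors, for every $p$, with no linearity, constant variance or coverage condition. For predictors in $\mathbb R^d$ with arbitrary laws, the risk is $p(d/n)^{1/2}$, capped at one, when the marginal effects are monotone. When they only have bounded variation, a term $p(d/n^2)^{1/5}$ is added, and a single turning point already forces the rate $n^{-2/5}$. For curves we assume fourth moments, polynomial decay conditions and Lipschitz marginal effects. Monotone effects then give $p$ times the prediction rate of functional linear regression, while effects of bounded variation give a strictly slower rate, which we identify. The upper bounds extend to weakly dependent predictors when certain density ratios are known. Under general dependence, a sample size exponential in $p$ can be necessary even when the linearity and constant variance conditions hold. The estimators use exhaustive search.

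*Keywords:* Convergence rates; Functional data; Matched pairs; Minimax lower bounds; Sufficient dimension reduction.

## 1. Introduction

Suppose we observe $n$ i.i.d. copies of $(X,Y)$. Here $Y$ is real, $X=(X_1,\dots,X_p)$, and each $X_j$ is a curve in $L_2[0,1]$ or a vector in $\mathbb R^d$. We consider the model

$$Y=g(\langle\beta_1,X_1\rangle,\dots,\langle\beta_p,X_p\rangle,\epsilon),\tag{1}$$

with $g$ unknown and $\epsilon$ independent of $X$. The aim is to replace each predictor by one number without losing information about $Y$, and to do so without estimating $g$.

Sliced inverse regression (SIR; Li, 1991) and sliced average variance estimation (SAVE; Cook and Weisberg, 1991) are the classical link-free methods. Ferré and Yao (2003) extended SIR to curves. Lian (2015) showed that functional SIR and SAVE can match the rate of functional linear regression (Hall and Horowitz, 2007). He also observed that, with several functional predictors, one eigenfunction can recover several index functions. Chen et al. (2023) proved minimax optimality of functional SIR for general responses. These results concern a fixed number of indices. They need a linearity condition on the predictor, a constant variance condition for SAVE, and a coverage condition under which the method sees every direction.

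Groupwise reduction of vector predictors was developed by Li et al. (2010) and Guo et al. (2015). Methods that fit the link avoid the linearity condition (Chen et al., 2011; Ma and Zhu, 2012; Gamarnik and Gaudio, 2020), but fitting a link of many variables is expensive. Even a monotone function of $p$ variables needs $\exp(c\sqrt p)$ evaluations to be approximated to a small fixed accuracy (Kunsch, 2018). Inverse regression has its own difficulty, since its signal can decay exponentially in the number of indices (Huang et al., 2023). For one monotone index, least squares converges at rate at least $n^{-1/3}$ (Balabdaoui et al., 2019a), and root-$n$ estimators are available under regularity conditions on the link and design (Balabdaoui et al., 2019b).

Lian's two findings raise a common question. Is reduction as cheap as linear regression because of the conditions imposed on the predictors, or is it cheap in itself, even with many indices? We answer this for independent predictors and links in which the direction of each predictor's effect does not depend on the other predictors. In terms of the information lost by the reduction, the minimax risks are as follows, up to logarithmic factors and capped at one.

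| | Monotone effects | Effects of bounded variation |
|---|---|---|
| Vectors with arbitrary laws | $p\,(d/n)^{1/2}$ | $p\{(d/n)^{1/2}+(d/n^2)^{1/5}\}$ |
| Curves, Lipschitz effects | $p\,n^{-(a-1)/(2a)}$ | $p\,n^{-2(a-1)/(5a-3)}$ |

In the second row the curves have finite fourth moments and an unknown eigenbasis. The eigenvalues decay as $k^{-\alpha}$, the index coefficients decay as $k^{-s}$ with $s\ge(\alpha+1)/2$, and $a=\alpha+2s$.

Three conclusions follow in this setting. First, the risk grows only linearly in $p$, whatever the shape of the predictor distributions. Second, monotone effects give the rate of linear regression for each predictor. Third, that rate is lost for nonmonotone effects. For $p=1$ and fixed $d$ the two exponents are $1/2$ and $2/5$, and both exceed the exponent $1/3$ for estimating the link. We also show that the classical conditions cannot replace a restriction on the dependence between predictors.

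Section 2 presents the estimators and their rates. Section 3 treats dependent predictors, and Section 4 contains a discussion. All proofs are in the Appendix.

## 2. Independent predictors

### 2.1. Background

We take $Y\in[0,1]$, which can be arranged by a fixed increasing transformation. Put $U_j=\langle\beta_j,X_j\rangle$, $U=(U_1,\dots,U_p)$ and $g_y(u)=P(Y>y\mid U=u)$. For $b=(b_1,\dots,b_p)$, write $X_b=(\langle b_1,X_1\rangle,\dots,\langle b_p,X_p\rangle)$ and

$$L(b)=\int_0^1E\,\big|P(Y>y\mid X)-P(Y>y\mid X_b)\big|\,dy .$$

This is the expected Wasserstein distance between the two conditional laws. It vanishes exactly when $Y$ is independent of $X$ given $X_b$, and it is meaningful without identifiability of the $\beta_j$. Azadkia and Chatterjee (2021) use a related quadratic measure of conditional dependence.

We assume that there are no qualitative interactions.

**(NQ)** For each $j$ and each pair $t,t'$, the difference $g_y(t,u_{-j})-g_y(t',u_{-j})$ is either nonnegative for all $(y,u_{-j})$ or nonpositive for all $(y,u_{-j})$. Here $t$ and $t'$ occupy position $j$.

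This holds for $Y=G(h_1(U_1),\dots,h_p(U_p),\epsilon)$ with arbitrary $h_j$ and with $G$ nondecreasing in its first $p$ arguments. Interactions of every order and discontinuities are allowed. For $p=1$ and binary $Y$, the condition is vacuous.

Define the *marginal effect* and the *marginal loss* of predictor $j$ by

$$f_j(t)=\int_0^1Eg_y(t,U_{-j})\,dy,\qquad \ell_j(w)=\inf_hE|f_j(U_j)-h(\langle w,X_j\rangle)|,$$

where $h$ ranges over measurable functions. Under independence, $f_j(U_j)=E(Y\mid X_j)$. In the example above, $f_j$ has total variation at most $K$ if $h_j$ has at most $K$ monotone pieces.

**Theorem 1.** *If $X_1,\dots,X_p$ are independent and (NQ) holds, then for every $b$,*

$$\max_j\ell_j(b_j)\le L(b)\le2\sum_j\ell_j(b_j).$$

It is therefore enough to solve $p$ one-predictor problems.

### 2.2. Estimation

Let $(Z_i,Y_i)$, $i\le n$, be a sample for one predictor $Z$, with $n\ge4$ even. Put

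$$f(Z)=E(Y\mid Z),\qquad \ell(w)=\inf_hE|f(Z)-h(\langle w,Z\rangle)|.$$

Fix a finite set $\mathcal W$ of candidate directions and let $\Lambda=\log(n|\mathcal W|)$.

For $w\in\mathcal W$, sort the observations by $\langle w,Z_i\rangle$, breaking ties by index. Match the first with the second, the third with the fourth, and so on. Call this set of pairs $\mathcal E_w$. For $e=(i,i')\in\mathcal E_w$, put $D_e=Y_i-Y_{i'}$. If $w$ is sufficient, no other direction should explain these differences. This leads to

$$T_1(w)=\max_{v\in\mathcal W}\frac2n\sum_{e=(i,i')\in\mathcal E_w}\operatorname{sign}\langle v,Z_i-Z_{i'}\rangle\,D_e .$$

For nonmonotone effects, $v$ does not determine the sign of $ED_e$, and we need a quadratic criterion. Let $M=\lceil(n^2/\Lambda)^{1/5}\rceil$ and $k=\lceil n/M\rceil$. Sort the sample by $\langle v,Z_i\rangle$ and cut it into at most $M$ bins of at most $k$ consecutive points. The pairs in $\mathcal E_w$ form the edges of a multigraph whose vertices are the bins.

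**Lemma 1.** *Consider a multigraph with at most $M$ vertices, $n/2$ oriented edges and degrees at most $k$. For a function $\theta$ on the vertices, let $\nabla\theta$ be its vector of differences along the edges. There is a matrix $\Phi$ with one column per edge and at most $M\log_2n$ rows such that*

$$\|\nabla\theta\|_1\le C(\log n)^3\|\Phi\nabla\theta\|_1\quad\text{for every }\theta .$$

*Its entries lie in $\{0,\pm1\}$, with at most two nonzero entries per column and $k$ per row.*

Let $\Psi_{v,w}$ be $\Phi^T\Phi$ with its diagonal set to zero, and put

$$T_2(w)=\max_{v\in\mathcal W}D^T\Psi_{v,w}D,\qquad D=(D_e)_{e\in\mathcal E_w}.$$

Let $\hat w_1$ minimize $T_1$ and $\hat w_2$ minimize $T_2$ over $\mathcal W$. The approximation errors are

$$\Delta_q=\inf_{w\in\mathcal W,\ h}\{E|f(Z)-h(\langle w,Z\rangle)|^q\}^{1/q},\qquad q=1,2 .$$

Here $h$ takes values in $[0,1]$. It is nondecreasing for $q=1$, and has total variation at most a constant $A\ge1$ for $q=2$.

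**Theorem 2.** *For every law of $(Z,Y)$ with $Y\in[0,1]$,*

(a) $E\ell(\hat w_1)\le6\Delta_1+C(\Lambda/n)^{1/2}$;

(b) $E\ell(\hat w_2)\le C_A(\log n)^4\{\Delta_2+(\Lambda/n)^{1/2}+(\Lambda/n^2)^{1/5}\}$.

The criteria combine differencing of neighbours (Yatchew, 1997; Chatterjee, 2021), rank comparisons (Han, 1987) and selection by pairwise tests (Birgé, 2006). The exponent $2/5$ is familiar from nonparametric testing (Ingster, 1993). Lemma 1 is what allows it here for discontinuous effects and arbitrary designs. Its proof uses the expander decomposition of Kannan et al. (2004) and a mixing argument of the kind used for electrical routing by Kelner and Maymounkov (2011).

### 2.3. Convergence rates

We consider model (1) with independent predictors and (NQ), in two settings.

**(V)** Each $X_j$ has an arbitrary law on $\mathbb R^d$, where $2\le d\le n$.

**(F)** Each $X_j$ is a centred curve with $E\|X_j\|^4\le A$. The eigenvalues $\lambda_{jk}$ and eigenfunctions $\phi_{jk}$ of its covariance operator satisfy

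$$A^{-1}k^{-\alpha}\le\lambda_{jk}\le Ak^{-\alpha},\qquad|\langle\beta_j,\phi_{jk}\rangle|\le Ak^{-s},$$

where $\alpha>1$ and $s\ge(\alpha+1)/2$. Each $f_j$ has Lipschitz constant at most $A$.

No eigenvalue spacing is required in (F). We set $a=\alpha+2s$, so $a>3$.

In either setting, let $\mathcal R_1$ be the minimax value of $EL(\hat b)$ when every $f_j$ is nondecreasing. Let $\mathcal R_2$ be the minimax value when every $f_j$ has total variation at most $A$. Define

$$\begin{array}{lll}\text{(V):}&\rho_1=(d/n)^{1/2},&\rho_2=(d/n)^{1/2}+(d/n^2)^{1/5};\\[2pt] \text{(F):}&\rho_1=n^{-(a-1)/(2a)},&\rho_2=n^{-2(a-1)/(5a-3)}.\end{array}$$

**Theorem 3.** *Let $A\ge1$ in (V), and $A\ge3(\sum_kk^{-\alpha})^2$ in (F). There are positive constants $c,C,n_0$, depending only on $A,\alpha,s$, such that for all $n\ge n_0$ and all $p\ge1$,*

$$\frac{c}{\log n}\min(1,p\rho_1)\le\mathcal R_1\le C(\log n)^{1/2}\min(1,p\rho_1),$$

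$$\frac{c}{\log n}\min(1,p\rho_2)\le\mathcal R_2\le C(\log n)^{5}\min(1,p\rho_2).$$

*The upper bounds are attained by applying $\hat w_1$ or $\hat w_2$ to each predictor, with candidates built from an independent half of the sample.*

In (F), $\rho_1^2$ is the usual rate for the squared prediction error in functional linear regression (Cardot and Johannes, 2010). Since $a>3$, the rate $\rho_2$ is strictly slower. This does not contradict the known rates for SAVE, which measure angles and assume that the signal is visible to the method.

The slower rate does not require links with many oscillations.

**Theorem 4.** *Let $p=1$ and $d=2$, and let $Y$ be binary. There is a fixed, known law of $X_1$ for which the minimax risk is at least $cn^{-2/5}$ for large $n$, even if $f_1$ is 1-Lipschitz and has only two monotone pieces.*

## 3. Dependent predictors

The upper bounds persist under weak dependence of Dobrushin type, with no additional restriction on the marginal laws.

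**(D)** The law $P$ of $X$ has density proportional to $e^H$ with respect to a product probability measure, with $H$ bounded. For $j\ne k$,

$$|H(x)-H(x^j)-H(x^k)+H(x^{jk})|\le J_{jk},\qquad\text{where}\quad\max_j\sum_{k\ne j}J_{jk}\le2 .$$

Here $J$ is symmetric. The points $x^j,x^k,x^{jk}$ are obtained from $x$ by replacing coordinate $j$, coordinate $k$, or both, by arbitrary given values.

Let $\omega_j=d(P_j\otimes P_{-j})/dP$, where $P_j$ and $P_{-j}$ are the laws of $X_j$ and of the other predictors.

**Theorem 5.** *Under (D) and (NQ), $L(b)\le4e^6\sum_j\ell_j(b_j)$. If the $\omega_j$ are known, the upper bounds of Theorem 3 hold with independence replaced by (D). They are attained by using the response $e^{-2}\omega_j(X)Y$ for predictor $j$.*

Some restriction on dependence is necessary, and the classical conditions do not supply it.

**Theorem 6.** *For every sufficiently large even $p$, there are a known law of $X$ and a family of models (1) with binary response and the following properties.*

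(a) *Each $X_j$ is standard normal in $\mathbb R^2$, and all eigenvalues of $\operatorname{Var}(X)$ lie in $[1/3,2]$.*

(b) *In every model, $E(X\mid U)$ is linear in $U$, $\operatorname{Var}(X\mid U)$ is nonrandom, and $g_y$ is nondecreasing in each coordinate.*

(c) *If $n\le2^{p/3}$, every estimator has maximum risk at least $1/10$.*

## 4. Discussion

Under (NQ), the linearity and constant variance conditions are neither necessary nor sufficient for reducing many predictors with a polynomial sample size. For monotone effects, or effects of bounded variation, independence is sufficient.

The results are statistical rather than computational. The candidate sets are exponential in $d$, or in the number of principal components retained, and that number is chosen using $\alpha$ and $s$. The loss measures retained information. It need not control the angle between $\hat b_j$ and $\beta_j$, which may be unidentifiable in our classes. We have not determined the exact logarithmic factors, nor whether the weights in Theorem 5 can be dispensed with.

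## Appendix. Proofs

The constants $c,C$ may change from line to line. If $F$ and $F'$ are conditionally i.i.d. given $S$, then

$$\inf_hE|F-h(S)|\le E|F-E(F\mid S)|\le E|F-F'|\le2\inf_hE|F-h(S)|.\tag{2}$$

### A.1. Proof of Theorem 1

Let $X_j'$ be a conditionally independent copy of $X_j$ given $\langle b_j,X_j\rangle$, drawn independently over $j$. Then $X'$ is a conditionally independent copy of $X$ given $X_b$. By (2),

$$L(b)\le\int_0^1E|g_y(U)-g_y(U')|\,dy .$$

Pass from $U$ to $U'$ one coordinate at a time, as in the proof of the Efron–Stein inequality. At step $j$, the other coordinates have the law of $U_{-j}$ and are independent of $(U_j,U_j')$. By (NQ), the absolute value can be taken outside the integrals over $y$ and those coordinates. Step $j$ therefore contributes $E|f_j(U_j)-f_j(U_j')|\le2\ell_j(b_j)$.

For the lower inequality, $L(b)\ge E|E(Y\mid X)-E(Y\mid X_b)|$. Take the conditional expectation given $X_j$ inside the absolute value. The first term becomes $f_j(U_j)$. By independence, the second becomes a function of $\langle b_j,X_j\rangle$. ∎

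### A.2. Proof of Lemma 1

Loops receive zero columns. Let $K\le n/2$ be the number of other edges, and put $\gamma=1/(4\log_2n)$. The volume of a vertex set is the sum of its degrees in the current subgraph, and isolated vertices are dropped.

Start with the whole graph as one piece. Suppose a piece has a nonempty vertex set $S$ with at most half its volume and fewer than $\gamma\operatorname{vol}(S)$ outgoing edges. Remove those edges and split the piece. Continue until no such set remains.

At each split, charge $\gamma$ to every edge end in $S$. An edge end is charged at most $\log_2n$ times, because the volume of its piece at least halves each time. Hence at most $2K\gamma\log_2n=K/2$ edges are removed.

Repeat the procedure on the removed edges. After at most $\log_2n$ rounds, the edges are partitioned into pieces of conductance at least $\gamma$. Pieces from the same round are vertex-disjoint. Stack the signed vertex–edge incidence matrices of all pieces to form $\Phi$. The claims about its size and entries follow.

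Consider one piece, with Laplacian $\mathcal L$, lazy random walk $Q$ and stationary law $\pi=\deg/\operatorname{vol}$. Its block of $\Phi\nabla\theta$ is $\mathcal L\theta$. Subtract a constant so that $\theta$ has $\pi$-mean zero. By Cheeger's inequality, $Q$ has spectral gap at least $\gamma^2/4$. Since $\min\pi\ge1/n$,

$$\|Q^t\theta\|_{L_1(\pi)}\le e^{-t\gamma^2/4}\sqrt n\,\|\theta\|_{L_1(\pi)}\le\tfrac12\|\theta\|_{L_1(\pi)}$$

for some integer $t\le C(\log n)^3$. The operator $Q$ is a contraction in $L_1(\pi)$, so telescoping gives

$$\|\theta\|_{L_1(\pi)}\le2t\|(I-Q)\theta\|_{L_1(\pi)}=t\|\mathcal L\theta\|_1/\operatorname{vol}.$$

The sum of $|\nabla\theta|$ over the edges of the piece is at most $\operatorname{vol}\cdot\|\theta\|_{L_1(\pi)}\le t\|\mathcal L\theta\|_1$. Sum over pieces. ∎

### A.3. Proof of Theorem 2

We may assume $\Lambda\le n$. For $e=(i,i')$, put $\mu_e=f(Z_i)-f(Z_{i'})$, and let $\mu^w=(\mu_e)_{e\in\mathcal E_w}$. Given all the $Z_i$, the errors $D_e-\mu_e$, $e\in\mathcal E_w$, are independent, centred and bounded by 2.

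*From pairs to the population.* Fix $w$ and put

$$S_i=\langle w,Z_i\rangle,\qquad\kappa(S_i)=\inf_tE\{|f(Z_i)-t|\mid S_i\}.$$

Then $E\kappa(S_i)=\ell(w)$. Given $S_1,\dots,S_n$, the matching is fixed and the $Z_i$ are independent. Conditioning also on one member of a pair shows that

$$E(|\mu_e|\mid S_1,\dots,S_n)\ge\max\{\kappa(S_i),\kappa(S_{i'})\}\ge\tfrac12\{\kappa(S_i)+\kappa(S_{i'})\}.$$

Apply Hoeffding's inequality conditionally to $\sum_e|\mu_e|$, and unconditionally to $\sum_i\kappa(S_i)$. A union bound gives

$$E\max_{w\in\mathcal W}\Big\{\ell(w)-\frac2n\|\mu^w\|_1\Big\}_+\le C(\Lambda/n)^{1/2}.\tag{3}$$

Now fix $w^*\in\mathcal W$ and an admissible $h$. Put $h_i=h(\langle w^*,Z_i\rangle)$ and $r_i=f(Z_i)-h_i$. The pairs in $\mathcal E_{w^*}$ span non-overlapping intervals, so the sum of $|h_i-h_{i'}|$ over these pairs is at most the total variation of $h$.

*Part (a).* Let $\bar r=n^{-1}\sum|r_i|$ and

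$$\zeta=\max_{v,w}\Big|\frac2n\sum_{e\in\mathcal E_w}\operatorname{sign}\langle v,Z_i-Z_{i'}\rangle(D_e-\mu_e)\Big|.$$

Hoeffding's inequality gives $E\zeta\le C(\Lambda/n)^{1/2}$, and we have $T_1(w^*)\le2/n+2\bar r+\zeta$. Monotonicity gives

$$\operatorname{sign}\langle w^*,Z_i-Z_{i'}\rangle(h_i-h_{i'})=|h_i-h_{i'}|.$$

Taking $v=w^*$ in $T_1(\hat w_1)$, and using $T_1(\hat w_1)\le T_1(w^*)$, we obtain

$$\frac2n\|\mu^{\hat w_1}\|_1\le T_1(\hat w_1)+4\bar r+\zeta\le\frac2n+6\bar r+2\zeta .$$

Take expectations, use (3), and minimize over $(w^*,h)$.

*Part (b).* Now let $\bar r^2=n^{-1}\sum r_i^2$ and $R=M\log_2n$, and let $B=C(\log n)^3\ge1$ be the factor in Lemma 1. For any $(v,w)$, write $\Phi,\Psi,\mu$ for the corresponding objects. The row and column counts imply

$$\|\Phi\|^2\le2k,\qquad\|\Psi\|\le2k,\qquad\|\Psi\|_F\le2k\sqrt R,\qquad\|\Psi\mu\|_2\le\sqrt{2k}\,\|\Phi\mu\|_2+2\|\mu\|_2 .$$

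Also $\|\Phi\mu\|_2^2-2\|\mu\|_2^2\le\mu^T\Psi\mu\le\|\Phi\mu\|_2^2$.

Condition on the $Z_i$. Apply Hoeffding's inequality to $\mu^T\Psi(D-\mu)$. Apply the Hanson–Wright inequality (Rudelson and Vershynin, 2013) to $(D-\mu)^T\Psi(D-\mu)$, which is centred because $\Psi$ has zero diagonal. With probability at least $1-1/n$, for all $v,w$,

$$|D^T\Psi D-\mu^T\Psi\mu|\le C\{\sqrt\Lambda\,\|\Psi\mu\|_2+k\sqrt{R\Lambda}+k\Lambda\}\le\tfrac12\|\Phi\mu\|_2^2+\|\mu\|_2^2+\nu,$$

where $\nu=Ck(\sqrt{R\Lambda}+\Lambda)$. On this event,

$$\tfrac12\|\Phi\mu\|_2^2-3\|\mu\|_2^2-\nu\le D^T\Psi D\le4k\|\mu\|_2^2+\nu .\tag{4}$$

Since $\|\mu^{w^*}\|_2^2\le2A+4n\bar r^2$, we have $T_2(\hat w_2)\le T_2(w^*)\le Ck(A+n\bar r^2)+\nu$.

From here on take $(v,w)=(w^*,\hat w_2)$. As $|\mu_e|\le1$, the first inequality in (4) gives

$$\|\Phi\mu\|_2^2\le Ck(A+n\bar r^2)+4\nu+6\|\mu\|_1 .\tag{5}$$

Let $\theta$ assign to each bin the value of $h_i$ at its first point. Then $\mu=\nabla\theta+\rho$ with $\|\rho\|_1\le kA+n\bar r$. Lemma 1 and $\|\Phi\rho\|_1\le2\|\rho\|_1$ give

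$$\|\mu\|_1\le B\|\Phi\mu\|_1+3B\|\rho\|_1\le B\sqrt R\,\|\Phi\mu\|_2+3B(kA+n\bar r).$$

Insert (5), and use $B(6R\|\mu\|_1)^{1/2}\le\frac12\|\mu\|_1+3B^2R$ and $Rk\le Cn\log n$. This yields

$$\frac{\|\mu\|_1}n\le C_A(\log n)^4\Big\{\bar r+\Big(\frac\Lambda n\Big)^{1/2}+\frac{(M\Lambda)^{1/4}}{\sqrt n}+\frac1M\Big\}+\frac{C(\log n)^7M}{n}.$$

By the choice of $M$, the third and fourth terms in braces are at most $C(\Lambda/n^2)^{1/5}$. The last term is at most $Cn^{-1/2}$. Take expectations and use (3) and $\ell\le1$. ∎

### A.4. Upper bounds in Theorem 3

By Theorem 1 and $L\le1$, it suffices to treat one predictor, and we drop $j$. Here $f$ denotes the marginal effect. We build $\mathcal W$ from one half of the sample and apply Theorem 2, conditionally, to the other half.

*Setting (V).* Choose one direction for each pattern of signs of $\langle w,Z_i-Z_{i'}\rangle$ on the first half. The usual count for hyperplane arrangements gives $|\mathcal W|\le n^{2d}$, so $\Lambda\le Cd\log n$.

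Let $w^*\in\mathcal W$ have the same pattern as $\beta$. Let $h$ be the right-continuous step function that changes only at the values $\langle w^*,Z_i\rangle$, takes the value $f(\langle\beta,Z_i\rangle)$ there, and is extended constantly to the left. Its variation is at most that of $f$, and it is nondecreasing if $f$ is.

Write $f=\text{const}+f_+-f_-$, with $f_\pm$ nondecreasing and valued in $[0,A]$. Construct $h_\pm$ from $f_\pm$ in the same way. For every $y$, the sets

$$\{z:f_\pm(\langle\beta,z\rangle)>y\}\quad\text{and}\quad\{z:h_\pm(\langle w^*,z\rangle)>y\}$$

are halfspaces, possibly trivial, that agree on the first half of the sample.

Let $\zeta$ be the supremum of the probabilities of symmetric differences of two halfspaces that contain no sample point. This class has VC dimension at most $Cd$, so $E\zeta\le Cd\log n/n$ by the $\varepsilon$-net theorem (Haussler and Welzl, 1987). Integrating over $y$ gives

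$$E_Z|f(\langle\beta,Z\rangle)-h(\langle w^*,Z\rangle)|\le2A\zeta .$$

Both functions take values in $[0,1]$, so the relevant $\Delta_q$ is at most $(2A\zeta)^{1/2}$. Theorem 2 gives the stated bounds.

*Setting (F).* Let $\Gamma$ be the covariance operator and $\|w\|_\Gamma^2=\langle w,\Gamma w\rangle$. Let $\hat\Gamma$ be the uncentred sample covariance from the first half. Put $\chi=\|\hat\Gamma-\Gamma\|$, so that $E\chi^2\le C/n$.

For $m\le2n^{1/a}$, let $\Pi$ project onto the orthogonal complement of the first $m$ eigenfunctions of $\hat\Gamma$. Weyl's inequality gives $\|\Pi\hat\Gamma\|\le\lambda_{m+1}+\chi$. Hence

$$\|\Pi\beta\|_\Gamma^2\le(\lambda_{m+1}+2\chi)\|\Pi\beta\|^2,\qquad\lambda_k\|\Pi\phi_k\|=\|\Pi\Gamma\phi_k\|\le2\chi+\lambda_{m+1}\|\Pi\phi_k\|.$$

For $k\le cm$ we have $\lambda_k\ge2\lambda_{m+1}$, and so $\|\Pi\phi_k\|\le4\chi/\lambda_k$. Using $s\ge(\alpha+1)/2$,

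$$\|\Pi\beta\|\le C\chi\sum_{k\le m}k^{\alpha-s}+Cm^{1/2-s}\le C\chi m^{(\alpha+1)/2}+Cm^{1/2-s}.$$

Now $E\chi^2\le Cm^{-a}$ and $a\ge2\alpha$. Thus $E\|\Pi\beta\|^2\le Cm^{1-2s}$ and $E\chi\le Cm^{-\alpha}$. The Cauchy–Schwarz inequality gives $E\|\Pi\beta\|_\Gamma\le Cm^{(1-a)/2}$.

Take $\mathcal W$ to be a $1/n$-net of the ball of radius $A(\sum k^{-2s})^{1/2}$ in the span of the $m$ eigenfunctions. Then $\Lambda\le Cm\log n$. Taking $h=f$ and using the Lipschitz condition gives $E\Delta_q\le Cm^{(1-a)/2}$.

Choose $m=\lceil n^{1/a}\rceil$ in Theorem 2(a) and $m=\lceil n^{4/(5a-3)}\rceil$ in Theorem 2(b). The second choice is allowed because $a>3$. ∎

### A.5. Lower bounds in Theorem 3

Let $\delta$ be small, with $1/\delta$ an integer. Put $\psi(x)=(4\pi)^{-1}\sin(2\pi x)1_{[0,1]}(x)$. For a vector $\xi$ of signs, define

$$\eta_\xi(u)=\sum_{l=-1/\delta}^{1/\delta-1}\xi_l\,\delta\,\psi(u/\delta-l).$$

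This function is $\frac12$-Lipschitz and has total variation less than 1.

We use a standard mixture bound. Suppose $Y$ is binary with

$$P(Y=1\mid Z)=f_0(Z)+\sum_l\xi_l\eta_l(Z),$$

where $f_0\in[\frac14,\frac34]$, $|\eta_l|\le\delta$, and the $\eta_l$ have disjoint supports of probability at most $\delta$. Mix the law of the sample over uniform signs. Its Kullback–Leibler divergence from the law with mean $f_0$ satisfies

$$\mathrm{KL}\le18\,\delta^4(n+n^2\delta).\tag{6}$$

Indeed, given the $Z_i$, the mixture factorizes over $l$. If $N_l$ points fall in the $l$th support, the corresponding factor has

$$1+\chi^2=E_{\xi,\xi'}\prod_i\Big\{1+\frac{\xi_l\xi_l'\,\eta_l(Z_i)^2}{f_0(Z_i)(1-f_0(Z_i))}\Big\}\le\cosh(6\delta^2N_l)\le e^{18\delta^4N_l^2}.$$

Now use $\mathrm{KL}\le\log(1+\chi^2)$ and $\sum_lEN_l^2\le n+n^2\delta$.

*Step 1: one predictor.* Let $Z$ be Gaussian, with $\Gamma=I$ in (V) and $\lambda_k=k^{-\alpha}$ in (F). Let $P(Y=1\mid Z)=\frac12+\eta(\langle\beta,Z\rangle)$, with $\|\beta\|_\Gamma=\tau$. We use two families:

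1. $\tau=\delta$ and $\eta(u)=\max\{-\delta,\min(\delta,u)\}$.
2. $\tau=1$ and $\eta=\eta_\xi$, with uniform random signs.

In (V), let $m=d-1$. Take $\delta\asymp c_0(m/n)^{1/2}$ in family 1 and $\delta\asymp c_0(m/n^2)^{1/5}$ in family 2. In (F), take the two values of $m$ from A.4, respectively, and $\delta\asymp c_0m^{(1-a)/2}$. These choices of $\delta$ also satisfy the preceding two relations. The constant $c_0$ is sufficiently small.

Suppose $m\ge32$. The Varshamov–Gilbert lemma gives at least $2^{m/8}$ vectors $\sigma\in\{\pm1\}^m$ at mutual Hamming distance at least $m/8$. With $\gamma=\delta/(2\tau)$, draw $\beta$ uniformly from the vectors

$$\tau\,\Gamma^{-1/2}\Big\{(1-\gamma^2)^{1/2}\phi_1+\gamma m^{-1/2}\sum_{k=1}^m\sigma_k\phi_{k+1}\Big\}.$$

In (V), the $\phi_k$ are the coordinate vectors. In (F), the coefficient condition holds because $\delta\le m^{1/2}(m+1)^{-a/2}$. The $\Gamma$-angles between these vectors have sine at least $\gamma/2$. If $m<32$ in (V), use instead 16 vectors of length $\tau$ on equally spaced lines in a plane. In (F), $m\ge32$ for large $n$.

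The sine of the angle is a metric on lines. Thus, for any $w$, at most one of these vectors $\beta$ has

$$\operatorname{sd}(\langle\beta,Z\rangle\mid\langle w,Z\rangle)<\delta/16 .$$

The divergence from the model with mean $\frac12$ is at most $4n\delta^2$ in family 1, and is bounded by (6) in family 2. For small $c_0$, both bounds are at most a quarter of the logarithm of the number of directions. By Fano's inequality (Tsybakov, 2009), for any randomized estimator $\hat w$, the conditional standard deviation $\varsigma$ above lies in $[\delta/16,\tau]$ with probability at least $1/2$.

Such a value of $\varsigma$ forces a loss of order $\delta$. Partition $[-\tau,\tau]$ into cells $I$ of length $\delta$. On each cell, $\inf_t\int_I|\eta-t|\ge c\delta|I|$. With probability at least $1/2$, the conditional mean of $\langle\beta,Z\rangle$ given $\langle w,Z\rangle$ lies in $[-\tau,\tau]$. The cells that come within $\varsigma$ of that mean have total length at least $\varsigma$, and the conditional density on them is at least $c/\varsigma$. Consequently, under either prior,

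$$P\{\ell^0(\hat w)\ge c\delta\}\ge\tfrac12,\qquad\ell^0(w)=\inf_hE|\eta(\langle\beta,Z\rangle)-h(\langle w,Z\rangle)|.\tag{7}$$

*Step 2: many predictors.* We hide the active predictor behind an address, an idea used in monotonicity testing by Belovs and Blais (2016). Let $q$ be the smallest even integer with $\binom q{q/2}\ge n^4$, so $q\le C\log n$.

If $p\le2q$, make only one predictor active. Theorem 1 and (7) give risk at least $c\delta\ge cp\delta/\log n$.

Otherwise, put $p'=\min\{p-q,\lfloor1/(8\delta)\rfloor\}$, and note that $p'\le C\sqrt n$. For each of $p'$ predictors, draw $(\beta_j,\eta_j)$ independently from the prior of Step 1. For $q$ further predictors, replace the first Gaussian score by a uniform sign and use that score as the index. These signs form an address $z\in\{\pm1\}^q$. Any remaining predictors are inactive.

To each address with $\sum z_l=0$, assign an independent uniform label $J(z)\in\{1,\dots,p'\}$. Set

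$$P(Y=1\mid X)=\begin{cases}1,&\sum z_l>0,\\ \frac12+\frac{p'}2\,\eta_{J(z)}(U_{J(z)}),&\sum z_l=0,\\ 0,&\sum z_l<0.\end{cases}$$

Extend this in the address coordinates by multilinear interpolation on $[-1,1]^q$, and then by clipping. The link is nondecreasing in each address coordinate and in each $\eta_j(U_j)$, so (NQ) holds. The marginal effects of the address coordinates are nondecreasing and 1-Lipschitz.

Let $\pi_0=P(\sum z_l=0)\ge c/\sqrt q$, and let $\pi_j$ be the fraction of balanced addresses with label $j$. By Chebyshev's inequality, the event

$$\mathcal G=\{\tfrac12\le p'\pi_j\le2\text{ for all }j\}$$

has probability at least $1-4p'^2/n^4$. For $j\le p'$, we have $f_j=\text{const}+\frac12\pi_0p'\pi_j\eta_j$. Hence on $\mathcal G$ the model belongs to the required class. Conditioning on the address and using independence gives, on $\mathcal G$,

$$L(b)\ge\frac{\pi_0p'}2\sum_{j\le p'}\pi_j\ell_j^0(b_j)\ge\frac{\pi_0}4\sum_{j\le p'}\ell_j^0(b_j).\tag{8}$$

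Except with probability $n^{-2}$, no balanced address occurs twice in the sample. After averaging over $J$, the responses at balanced addresses are then conditionally independent, with mean

$$\tfrac12\Big\{\tfrac12+\eta_j(U_j)\Big\}+\tfrac12\Big\{\tfrac12+\sum_{k\ne j}\eta_k(U_k)\Big\}.$$

Both terms in braces lie in $[0,1]$. Such data can be simulated from a Step 1 sample for predictor $j$. Generate all other predictors and parameters. At a balanced address, keep the original response with probability $1/2$, and otherwise draw a Bernoulli variable with the second mean.

Therefore (7) gives $P\{\ell_j^0(\hat b_j)\ge c\delta\}\ge\frac12-n^{-2}$ for every $j\le p'$. By (8), the maximum risk is at least

$$E\{L(\hat b)1_{\mathcal G}\}\ge c\pi_0p'\delta\ge c\min(1,p\delta)/\sqrt{\log n}.$$

Family 1 gives the bound for $\mathcal R_1$. The two families together give the bound for $\mathcal R_2$. ∎

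### A.6. Proof of Theorem 4

Let $Z=(\sigma_1T,\sigma_2(1-T))$, where $T$ is uniform on $[0,1]$ and $\sigma_1,\sigma_2$ are uniform signs, all independent. For $l=1,2$, let hypothesis $H_l$ be

$$P(Y=1\mid Z)=\tfrac14+\tfrac12T+\sigma_l\eta_\xi(T).$$

This is a 1-Lipschitz function of the $l$th coordinate of $Z$, monotone on either side of zero.

Take $\delta\asymp c_0n^{-2/5}$ and mix over $\xi$. By (6) and Pinsker's inequality, the two mixtures are at total variation distance at most $1/2$. It thus suffices to show that $|w_2|\le|w_1|$ implies $\ell(w)\ge c\delta$ under $H_2$, for every $\xi$. The corresponding statement for $H_1$ follows by symmetry. After reflection and scaling, we may take $w=(1,t)$ with $0\le t\le1$. The case $w=0$ has at least as large a loss.

Suppose $t\le1/2$. The point with signs $(+,+)$ and parameter $T$ has the same projection as the point with signs $(+,-)$ and parameter

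$$T'=1-\frac{1-t}{1+t}(1-T)\ge T .$$

The second mean minus the first equals

$$\tfrac12(T'-T)-\eta_\xi(T')-\eta_\xi(T)\ge-2\eta_\xi(T),$$

because $\eta_\xi$ is $\frac12$-Lipschitz. Each sign pair has probability $1/4$, and $dT'/dT\ge1/3$. The triangle inequality gives $\ell(w)\ge\frac16\int_0^1(\eta_\xi)_-\ge c\delta$.

Suppose $t>1/2$. Points with signs $(+,-)$ and $(-,+)$ have the same projection when their parameters satisfy $T'+T''=2t/(1+t)$, a number in $[2/3,1]$. Their means differ by at least $\frac12|T'-T''|-\delta$. Integration gives $\ell(w)\ge\frac14(\frac19-\delta)$. ∎

### A.7. Proof of Theorem 5

Given $X_b$, the law of $X$ still has density proportional to $e^H$ with respect to a product measure. Changing coordinate $k$ changes the conditional log density of coordinate $j$ by a function of oscillation at most $J_{jk}$. It therefore changes that conditional law by at most $J_{jk}/4$ in total variation.

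We use the following result of Wu (2006). If the matrix of these total variation coefficients has spectral radius $r<1$, then

$$(1-r)\operatorname{Var}F\le\sum_jE\operatorname{Var}(F\mid X_{-j}).$$

Here $r\le1/2$. Apply this inequality, conditionally on $X_b$, to the indicators $1\{g_y(U)>t\}$, and integrate over $t$ and $y$. With (2), this gives

$$L(b)\le2\sum_j\int_0^1E|g_y(U_j,U_{-j})-g_y(U_j',U_{-j})|\,dy,$$

where $X_j'$ is resampled given $X_{-j}$ and $\langle b_j,X_j\rangle$.

By (D), any two conditional laws of $X_j$ given $X_{-j}$ have density ratio in $[e^{-2},e^2]$. Averaging shows that $\omega_j\in[e^{-2},e^2]$. It also shows that the resampling law has density at most $e^4$ with respect to $P_j(\cdot\mid\langle b_j,X_j\rangle)$.

Thus $(X_{-j},X_j,X_j')$ has density at most $e^6$ with respect to the law under which $X_{-j}$ is independent of the pair, and the pair is as in A.1. By (NQ), the $j$th integral is at most $2e^6\ell_j(b_j)$.

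Finally, $E\{\omega_j(X)Y\mid X_j\}=f_j(U_j)$ and $e^{-2}\omega_jY\in[0,1]$. Section A.4 therefore applies to the weighted responses. ∎

### A.8. Proof of Theorem 6

Let $W^1$ and $W^2$ be independent $N(0,I_p)$ vectors, each conditioned to have exactly $p/2$ positive coordinates. Put $X_j=(W_j^1,W_j^2)$. Each $X_j$ is standard normal. The eigenvalues of $\operatorname{Var}(X)$ are $1-2/\pi$ and $1+2/\{\pi(p-1)\}$, which proves (a).

Choose $l\in\{1,2\}$ uniformly and let $U=W^l$. Assign independent fair bits $\xi(\sigma)$ to the balanced sign vectors $\sigma$, and set $Y=\xi(\operatorname{sign}U)$. Extend the link by 1 when more than half the coordinates are positive, and by 0 when fewer than half are positive. It is nondecreasing in each coordinate. Since $W^1$ and $W^2$ are independent and centred, (b) follows.

There are at least $2^p/(p+1)$ balanced patterns. If $n\le2^{p/3}$, then with probability $1-o(1)$ no pattern repeats among the sampled $W^1$, or among the sampled $W^2$. On this event the data are independent of $l$. So, with probability at least $\frac12-o(1)$, the estimator satisfies $|\hat b_{jl}|\le|\hat b_{j,3-l}|$ for at least $p/2$ values of $j$.

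Fix such a value $b$. Under the unconditioned Gaussian law, each of these $p/2$ signs of $U$ can be guessed from $X_b$ with probability at most $3/4$, independently over $j$. Our law has density at most $(p+1)^2$ with respect to that Gaussian law. Hence any rule guesses the whole pattern with probability at most $(p+1)^2(3/4)^{p/2}=o(1)$.

Draw a fresh $X$, and a conditionally independent copy $X'$ given $X_b$. With probability $1-o(1)$, their patterns differ and the first pattern is absent from the sample. In that case their bits differ with conditional probability $1/2$. By (2), the Bayes risk is at least

$$\tfrac12\cdot\tfrac12\cdot\{\tfrac12-o(1)\},$$

which exceeds $1/10$ for large $p$. ∎
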